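\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Mod}{\mathsf{Mod}}
\newcommand{\Fr}{\mathsf{Fr}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dR}{\langle R\rangle}
\newcommand{\cut}{{\upharpoonright}}

\title{A Sahlqvist Logic Defines an Elementary Class of Subordination Algebras
Exactly When Its Frame Condition Is Geometric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Domenico, Farjami, Manoorkar, Palmigiano, Panettiere and Wang showed that clopen-analytic inequalities have first-order correspondents on lattices with subordination, precontact and dual precontact relations (spd-algebras). We ask which modal logics define elementary classes of such algebras at all, and what their correspondents can look like. Over any variety of lattice expansions, we show that every elementary class defined by modal inequalities is axiomatized by sentences $\forall\bar x(\eta\Rightarrow\exists\bar y\,\zeta)$, with $\eta$ and $\zeta$ conjunctions of atoms. Over Boolean algebras, and over distributive lattices without further operations, we give an exact criterion for logics determined by an elementary class of frames: the spd-algebras of the logic form an elementary class iff its frames are closed under directed colimits of homomorphisms. For Sahlqvist and inductive logics, this says that the frame condition is geometric. Here logics are closed under substitution, and an elementary class may need infinitely many axioms; neither convention can be dropped from the general criterion. We also give a modally definable first-order sentence which no set of clopen-analytic inequalities defines.
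\end{abstract}

\section{Introduction}

Input/output logic \cite{MT} represents a normative system as a relation between formulas which is closed under given rules. Region-based theories of space describe a space through relations between its regions. Subordination algebras provide a common semantics for the two \cite{wollic}. A subordination relation on a lattice $A$ induces modal operators, but these are \emph{slanted} \cite{DP}: their values lie in the canonical extension of $A$. The validity of a modal axiom is therefore not, on its face, a first-order property of the algebra.

Several Sahlqvist-type theorems connect the modal language, the first-order language of the algebras, and the first-order language of their dual spaces. They are due to Balbiani and Kikot \cite{BK}, De Rudder, Hansoul and Stetenfeld \cite{DHS}, De Rudder and Palmigiano \cite{DP}, and Zhao \cite{Zhao}. Closest to the present paper is the work of De Domenico et al.\ \cite{source} on \emph{spd-algebras}, which carry subordination, precontact and dual precontact relations. They compute a first-order correspondent for every clopen-analytic inequality, isolate a class of \emph{Kracht formulas} which can be translated back, and turn inductive Kracht formulas into conditions on dual spaces. All these results give sufficient syntactic conditions. They leave open whether more complex axioms have more complex correspondents, and where correspondence ends.

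In the present paper we address both points. Call a sentence \emph{regular} if it has the form $\forall\bar x(\eta\Rightarrow\exists\bar y\,\zeta)$, where $\eta$ and $\zeta$ are conjunctions of atoms. This is the outer shape of Kracht formulas. Our first result (Theorem \ref{thm:shape}) is that this shape is forced. For any variety of base algebras, distributive or not, an elementary class of spd-algebras defined by modal inequalities is axiomatized by regular sentences.

Our main result (Theorem \ref{thm:main}) concerns spd-algebras based on Boolean algebras or on plain distributive lattices. Let $L$ be the logic of an elementary class of frames. Then the spd-algebras validating $L$ form an elementary class iff the frames of $L$ are closed under directed colimits. In particular,
\begin{quote}
\emph{a Sahlqvist or inductive logic defines an elementary class of spd-algebras iff its frame condition is equivalent to a conjunction of geometric sentences.}
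\end{quote}
Geometric frame conditions are familiar from proof theory, where they yield rules of labelled sequent calculi \cite{Negri}. Throughout, `elementary' means axiomatized by a \emph{set} of sentences, and a logic contains all substitution instances of its axioms. The necessity of the colimit condition holds for arbitrary sets of inequalities, and shows that the L\"ob, McKinsey and Grzegorczyk axioms have no correspondents. Its sufficiency reaches beyond the clopen-analytic inequalities (Example \ref{ex:rigid}).

The proofs combine several classical ideas. For necessity we place a Chang--\L o\'s--Suszko alternating chain along a sheaf and take a generic stalk. The choice of the stalk is inspired by the far points of general topology \cite{vD}, and preservation under sheaf constructions was studied in \cite{BW,Volger}. For sufficiency we follow the pattern of Fine's canonicity theorem \cite{Fine}, replacing elementary extensions by homomorphisms as in positive model theory \cite{BP}.

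\paragraph{Structure of the paper}
Section \ref{sec:prelim} fixes notation. Section \ref{sec:shape} determines the shape of correspondents, and Section \ref{sec:main} proves the criterion. Section \ref{sec:ex} contains examples, and Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Spd-algebras}

Fix a variety of normal bounded lattice expansions, the \emph{base}, and an spd-type \cite[Definition 2.4]{source}. We view an spd-algebra $\HH$ on a base algebra $A$ as a first-order structure. Its \emph{basic relations} are the subordination relations $\prec$, the \emph{complements} of the precontact and dual precontact relations, and the converses of all these. We write $\sqsubset$ for an arbitrary basic relation. An \emph{atom} is a formula $s=t$ or $s\sqsubset t$, with $s,t$ terms of the base. In this signature the axioms of spd-algebras are universal and regular. Kracht formulas \cite[Definition 5.2]{source} are regular once their restricted quantifiers are unfolded.

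Each basic relation gives a slanted operation $o\colon A\to A^\delta$. According to the kind of $\sqsubset$, the sets $\{b\mid a\sqsubset b\}$ are filters, and $o(a)$ is the meet, or they are ideals, and $o(a)$ is the join. For instance,
\[
\Diamond a=\bigwedge\{b\mid a\prec b\},\qquad \blacksquare a=\bigvee\{b\mid b\prec a\}.
\]
All operations extend to $A^\delta$ by their $\sigma$- or $\pi$-extensions, giving an algebra $\HH^\delta$ \cite[Definition 2.7]{source}. An inequality is \emph{valid} in $\HH$ if it holds in $\HH^\delta$ under all assignments into $A$. We write $\Mod(\Gamma)$ for the class of spd-algebras validating a set $\Gamma$ of inequalities. It always contains the one-element algebra, whose dual is empty and which we disregard in arguments about frames.

Call $\HH$ \emph{tense} if its slanted operations take values in $A$. This is a first-order property. In a tense algebra the operations are first-order definable and validity has its ordinary meaning. Hence:
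\begin{equation}\label{eq:tense}
\text{if $\HH$ is tense and $\HH'\equiv\HH$, then $\HH$ and $\HH'$ validate the same inequalities.}
\end{equation}

\subsection{Frames}\label{ssec:frames}

In this subsection the base is the variety of Boolean algebras or of bounded distributive lattices. For a subset $U$ of a poset, let $U^+=U$ and let $U^-$ be its complement. Let $\le^+$ be $\le$ and $\le^-$ be $\ge$. Each basic relation has a pair of \emph{signs} $(\eps,\rho)$. These are $(+,-)$ for subordinations, $(+,+)$ for complements of precontact relations, and $(-,-)$ for complements of dual precontact relations. Taking the converse swaps the signs.

A \emph{frame} $F$ is a poset, discrete if the base is Boolean, with a relation $R$ for each $\sqsubset$, such that $y'\le^\rho y$, $yRx$ and $x'\le^\eps x$ imply $y'Rx'$. Converse symbols are assigned converse relations. Put $\dR S=\{y\mid yRx\text{ for some }x\in S\}$. The up-sets of $F$ form a tense spd-algebra $F^+$, in which
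\[
U\sqsubset V\iff \dR U^\eps\cap V^\rho=\varnothing,
\qquad\qquad o(U)^\rho=F\setminus\dR U^\eps .
\]
For a Boolean base and one subordination, these are the Kripke frames of tense logic, and $\Diamond U=\dR U$. We put $\Fr(\Gamma)=\{F\mid F^+\in\Mod(\Gamma)\}$.

The \emph{dual frame} $\HH_*$ consists of the prime filters of $A$, with the Priestley topology. We identify $a\in A$ with the corresponding clopen up-set, and put $yRx$ iff there are no $a\sqsubset b$ with $x\in a^\eps$ and $y\in b^\rho$. The relations $\le$ and $R$ are closed, $\HH$ is a substructure of $(\HH_*)^+$, and $\HH^\delta\cong(\HH_*)^+$ (cf.\ \cite[Section 1]{DHS} and \cite[Lemma 7.4]{source}). In particular,
\begin{equation}\label{eq:union}
\HH_*\setminus\dR a^\eps=\bigcup\{b^\rho\mid a\sqsubset b\},\quad\text{a directed union.}
\end{equation}
Thus $\HH_*\in\Fr(\Gamma)$ implies $\HH\in\Mod(\Gamma)$.

A \emph{homomorphism} of frames is a map preserving $\le$ and each $R$. Directed colimits and retracts always refer to homomorphisms. A retract of $G$ is the colimit of a chain $G\to G\to\cdots$ of copies of an idempotent map. A homomorphism $\pi$ is \emph{bounded} if, for each $\sqsubset$,
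\[
\pi(y)\,R\,z\quad\text{implies}\quad yRx\text{ and }z\le^\eps\pi(x)\text{ for some }x.
\]
Then $\pi^{-1}$ commutes with all operations. So validity passes forwards along bounded surjections and backwards along bounded order-embeddings.

The \emph{logic} of a class of frames is the set of inequalities valid in it. It is closed under substitution. A logic is \emph{elementarily determined} if it is the logic of some elementary class. If $L$ is axiomatized by Sahlqvist or inductive inequalities, then $\Fr(L)$ is elementary and $L$ is its logic \cite{CP}.

\subsection{Model theory}

A \emph{pp-formula} is an existentially quantified conjunction of atoms. An embedding is \emph{pure} if it reflects pp-formulas. A homomorphism with a left inverse homomorphism is a pure embedding, and regular sentences pass to pure substructures. A sentence is \emph{geometric} if it has the form $\forall\bar x(\eta\Rightarrow\theta_1\vee\dots\vee\theta_n)$, where $n\ge0$, $\eta$ is a conjunction of atoms, and the $\theta_i$ are pp-formulas. Equality is allowed. We use the following facts \cite{CK,BP}.
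\begin{enumerate}
\item[(M1)] A set of formulas, in any number of variables, which is finitely satisfiable in a structure is satisfiable in one of its ultrapowers. Every structure has an $\omega$-saturated ultrapower.
\item[(M2)] A class is elementary iff it is closed under isomorphisms, ultraproducts and ultraroots.
\item[(M3)] An elementary class is closed under directed colimits of homomorphisms iff it is axiomatized by geometric sentences.
\end{enumerate}

\section{The shape of correspondents}\label{sec:shape}

In this section the base is arbitrary, and $\Gamma$ is any set of inequalities. We prove the following theorem in three steps.

\begin{theorem}\label{thm:shape}
If $\Mod(\Gamma)$ is elementary, then it is axiomatized by regular sentences. If it is defined among spd-algebras by one sentence, then it is defined by finitely many regular sentences.
\end{theorem}

\paragraph{Step 1 (stalks).}
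Let $P$ be a substructure of a product $\prod_{i\in I}\HH_i$, and let $E$ be a field of subsets of $I$. We say that $P$ \emph{admits patching} over $E$ if, for $s,s'\in P$ and $e\in E$, the function equal to $s$ on $e$ and to $s'$ elsewhere belongs to $P$. For an ultrafilter $\uu$ of $E$, the \emph{stalk} $P/\uu$ is the image of $P$ in the reduced product modulo the filter generated by $\uu$. It is an spd-algebra, and an atom holds in it iff it holds at all points of some $e\in\uu$. The next lemma adapts the description of canonical extensions of Boolean products due to Gehrke and J\'onsson \cite{GJ}.

\begin{lemma}\label{lem:stalk}
If $P$ admits patching over $E$, then $P\in\Mod(\Gamma)$ iff every stalk of $P$ is in $\Mod(\Gamma)$.
\end{lemma}
\begin{proof}
Let $Q=\prod_\uu(P/\uu)^\delta$ and $\iota(s)=(s/\uu)_\uu$. Since assignments into a stalk lift to $P$, it suffices to show that $\iota$ identifies $P^\delta$ with $Q$. We use the fact that a subfamily of $E$ which meets every ultrafilter contains a finite cover of $I$. It implies at once that $\iota$ is a lattice embedding.

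For denseness, write $s|e$ for the function equal to $s$ on $e$ and to $\bot$ elsewhere. Given a filter $G$ of $P/\uu$, the element
\[
\bigwedge\{\iota(s|e)\mid s/\uu\in G,\ e\in\uu\}
\]
has coordinate $\bigwedge G$ at $\uu$ and $\bot$ elsewhere. These closed elements join-generate $Q$. Dually, the open elements meet-generate $Q$.

For compactness, let $\bigwedge\iota[G]\le\bigvee\iota[J]$, with $G$ a filter and $J$ an ideal of $P$. For each $\uu$ there are $a\in G$, $b\in J$ and $e\in\uu$ with $a\le b$ on $e$. Finitely many of these sets $e$ cover $I$, and the meet of the corresponding $a$'s lies below the join of the $b$'s. So $Q$ is the canonical extension of the lattice $P$.

On elements of $P$, the operations of the base are computed coordinatewise. So is $\Diamond$. Indeed, if $s/\uu\prec b/\uu$, then $s\prec b$ on some $e\in\uu$, and changing $b$ to $\top$ outside $e$ gives $b'$ with $s\prec b'$ and $b'/\uu=b/\uu$. Hence $(\Diamond s)_\uu=\Diamond(s/\uu)$. The other slanted operations are treated in the same way, patching with $\top$ for filters and with $\bot$ for ideals.

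Finally, the elements of $P$ above a closed element $k$ project onto the elements of $P/\uu$ above $k_\uu$, by compactness. By the denseness argument, the closed elements below any $q\in Q$ project onto the closed elements below $q_\uu$. Dual statements hold for open elements. So both stages in the definition of the $\sigma$- and $\pi$-extensions are computed coordinatewise.
\end{proof}

The stalks of a full product over $E=\mathcal P(I)$ are its ultraproducts. Therefore \emph{$\Mod(\Gamma)$ is closed under products iff it is closed under ultraproducts.}

\paragraph{Step 2 (a generic stalk).}

\begin{lemma}\label{lem:generic}
Suppose that $\Mod(\Gamma)$ is closed under products. If $f\colon A\to B$ is a pure embedding of spd-algebras and $B\in\Mod(\Gamma)$, then some $C\equiv A$ belongs to $\Mod(\Gamma)$.
\end{lemma}
\begin{proof}
By purity and (M1), there is a homomorphism $g\colon B\to A^\UU$ into an ultrapower such that $gf$ is the diagonal embedding. Taking $\UU$-ultrapowers repeatedly, we obtain a chain
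\[
A=A_0\xrightarrow{f_0}B_0\xrightarrow{g_0}A_1\xrightarrow{f_1}B_1\xrightarrow{g_1}\cdots
\]
in which each $f_k$ is an embedding, each $g_kf_k$ is elementary, and each $B_k$ is in $\Mod(\Gamma)$.

Let $T_n=\{t\subseteq\omega\mid |t|\le n\}$, a closed subspace of $2^\omega$, and write $t\cut j=t\cap\{0,\dots,j-1\}$. Let $D$ stand for either $A$ or $B$. Call $j\in\omega$ a \emph{bound} of $s\in\prod_{t\in T_n}D_{|t|}$ if, for every $t$, the value $s(t)$ is the image of $s(t\cut j)$ along the chain. Any number above a bound is a bound. Hence the elements having a bound form a substructure $S_n(D)$, which admits patching over the clopen subsets of $T_n$.

The ultrafilters of clopen sets are given by the points of $T_n$, and evaluation at $t$ identifies the stalk at $t$ with $D_{|t|}$. Indeed, an atom true at $t$ is true on the neighbourhood $\{t'\mid t'\cut j=t\}$ for large $j$. Also, any $d\in D_{|t|}$ is the value at $t$ of the function given by the images of $d$ on such a neighbourhood and by $\bot$ elsewhere. By Lemma \ref{lem:stalk}, $S_n(B)\in\Mod(\Gamma)$.

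Now let $I=\{(n,t)\mid n\in\omega,\ t\in T_n\}$, and let $E$ consist of the subsets of $I$ whose trace on each $T_n$ is clopen. The product $P(D)=\prod_nS_n(D)$ admits patching over $E$. For $j\colon\omega\to\omega$ put
\[
e_j=\{(n,t)\in I\mid j(n)\in t\}\in E .
\]
Any $m$ sets $e_{j_1},\dots,e_{j_m}$ contain the point $(m,\{j_1(m),\dots,j_m(m)\})$. So some ultrafilter $\uu$ of $E$ contains all the $e_j$. Put $C=P(B)/\uu$. By the hypothesis and Lemma \ref{lem:stalk}, $C\in\Mod(\Gamma)$.

The maps $f_k$ induce an embedding $P(A)/\uu\to C$, which we claim is onto. Let $s\in P(B)$ have bound $j(n)$ on $T_n$. If $(n,t)\in e_j$, then $|t\cut j(n)|<|t|$, so we may let $s'(n,t)$ be the image of $s(n,t\cut j(n))$ in $A_{|t|}$. Outside $e_j$ let $s'$ be $\bot$. Then $s'$ has bound $j(n)+1$ on $T_n$, so $s'\in P(A)$, and its image in $P(B)$ agrees with $s$ on $e_j$. This proves the claim.

It remains to show that $P(A)/\uu\equiv A$. Regard the $A_k$ as an elementary chain with union $A_\omega$, and extend $\uu$ to an ultrafilter $\mathcal W$ on $I$. The members of $P(A)$ are locally constant on each $T_n$, so the truth sets of atoms lie in $E$. Hence $P(A)/\uu$ is a substructure of $A_\omega^I/\mathcal W$. Let $\bar s$ in $P(A)$ have common bounds $j(n)$, and let $\theta(\bar x,y)$ be any formula. Wherever $A_\omega\models\exists y\,\theta(\bar s(n,t),y)$, choose a witness in $A_{|t\cut j(n)|}$ which depends only on $n$ and $t\cut j(n)$. Elsewhere choose $\bot$. These choices form a member of $P(A)$. By \L o\'s's theorem and the Tarski--Vaught test, the substructure is elementary. Thus $C\equiv A_\omega\equiv A$.
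\end{proof}

\paragraph{Step 3 (axiomatization).}
The remaining argument is standard in the theory of purity (cf.\ \cite{Roth}).

\begin{proof}[Proof of Theorem \ref{thm:shape}]
By Step 1, $\Mod(\Gamma)$ is closed under products. By Step 2, it is closed under pure substructures. Let $A$ satisfy all regular sentences true in $\Mod(\Gamma)$. Consider the theory of $\Mod(\Gamma)$ together with the atoms true in $A$ and the negations of the pp-formulas false in $A$, all with parameters.

A finite part of this set involves a conjunction of atoms $\eta(\bar a)$ and formulas $\neg\theta_1(\bar a),\dots,\neg\theta_m(\bar a)$. Each sentence $\forall\bar x(\eta\Rightarrow\theta_i)$ fails in $A$, and hence in some $B_i\in\Mod(\Gamma)$. Then $\prod_{i=1}^mB_i$ satisfies the finite part. By compactness, $A$ embeds purely into a member of $\Mod(\Gamma)$, so $A\in\Mod(\Gamma)$. The second assertion follows by compactness.
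\end{proof}

\section{Geometric frame conditions}\label{sec:main}

From now on the base is Boolean algebras or bounded distributive lattices, as in Section \ref{ssec:frames}.

\begin{theorem}\label{thm:main}
For an elementarily determined logic $L$, the following are equivalent:
\begin{enumerate}
\item[(1)] $\Mod(L)$ is elementary;
\item[(2)] $\Mod(L)$ is axiomatized by regular sentences;
\item[(3)] $\Mod(L)$ is closed under products;
\item[(4)] $\Fr(L)$ is closed under directed colimits.
\end{enumerate}
If $\Fr(L)$ is elementary, in particular if $L$ is Sahlqvist or inductive, they are also equivalent to:
\begin{enumerate}
\item[(5)] $\Fr(L)$ is axiomatized by geometric sentences.
\end{enumerate}
When (1)--(4) hold, $\HH\in\Mod(L)$ iff $\HH_*\in\Fr(L)$, for every spd-algebra $\HH$.
\end{theorem}

Step 1 below proves that (3) implies (4). Steps 2--4 lead back to (1).

\paragraph{Step 1 (necessity).}

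\begin{proposition}\label{prop:nec}
For any set $\Gamma$ of inequalities, if $\Mod(\Gamma)$ is closed under products, then $\Fr(\Gamma)$ is closed under directed colimits.
\end{proposition}
\begin{proof}
Let $(F_i,h_{ij})$ be a directed system in $\Fr(\Gamma)$, with colimit maps $h_i\colon F_i\to F$. Take an ultrafilter $\UU$ on the index set containing all sets $\{j\mid j\ge i\}$. Then $B=\prod_iF_i^+/\UU$ is in $\Mod(\Gamma)$. Define $f\colon F^+\to B$ and $g\colon B\to F^+$ by
\[
f(V)=(h_i^{-1}[V])_i/\UU,\qquad
h_i(x)\in g\bigl((V_j)_j/\UU\bigr)\iff\{j\ge i\mid h_{ij}(x)\in V_j\}\in\UU .
\]
The map $g$ is well defined, since two representatives of a point of $F$ eventually agree. Its values are up-sets and it preserves $\sqsubset$, since every instance of $\le$ or $R$ in $F$ comes from some $F_i$. The map $f$ preserves $\sqsubset$ because the $h_i$ are homomorphisms. Both maps preserve the base operations, and $gf$ is the identity. So $f$ is pure. Lemma \ref{lem:generic} and \eqref{eq:tense} give $F^+\in\Mod(\Gamma)$.
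\end{proof}

\paragraph{Step 2 (dual frames as retracts).}
Let $L$ be the logic of an elementary class $\mathcal E$. Let $\widehat{\mathcal E}$ be the class of frames $F$ for which there are a bounded order-embedding $F\to F'$ and a bounded surjection $G\to F'$, with $G$ a disjoint union of members of $\mathcal E$. Item (i) below is essentially due to Fine and Goldblatt \cite{Fine,Gold}. Item (ii) uses the modalisation of \cite[Definition 2.7]{DHS}.

\begin{lemma}\label{lem:retract}
(i) The class $\widehat{\mathcal E}$ is contained in $\Fr(L)$, is closed under ultraproducts, and contains $M_*$ for every tense $M\in\Mod(L)$.

(ii) If $\HH\in\Mod(L)$, then $\HH_*$ is a retract of a member of $\widehat{\mathcal E}$.
\end{lemma}
\begin{proof}
(i) The inclusion follows from Section \ref{ssec:frames}. The conditions on the two maps are first-order, and an ultraproduct of disjoint unions is a disjoint union of ultraproducts of the summands. This gives closure under ultraproducts.

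By Birkhoff's theorem, $M$ is a homomorphic image of a subalgebra $M'$ of $G^+$, with respect to all operations, where $G$ is a disjoint union of members of $\mathcal E$. Passing to an ultrapower, we may assume that $G$, with a predicate for each element of $M'$, is $\omega$-saturated. For $F=M_*$ and for $F=G$ we now have a map $h\colon M'\to F^+$ preserving all operations. It induces a homomorphism $\pi\colon F\to M'_*$, given by $\pi(x)=\{a\mid x\in h(a)\}$. In the first case $\pi$ is an order-embedding. In the second it is onto, by saturation.

To see that $\pi$ is bounded, let $\pi(y)Rz$. If $z\in a^\eps$, then $\pi(y)\notin o(a)^\rho$, because $a\sqsubset o(a)$. This means that $y\in\dR h(a)^\eps$. The sets $a^\eps$ containing $z$ are closed under finite intersections. So compactness of $M_*$, or saturation of $G$, gives an $x$ with $yRx$ which lies in all the corresponding sets $h(a)^\eps$. Then $z\le^\eps\pi(x)$.

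(ii) Let $M$ be the subalgebra of $(\HH_*)^+$ generated by $\HH$ under all operations. It is tense, and it validates $L$ because $L$ is closed under substitution. The map $x\mapsto\{U\in M\mid x\in U\}$ is a homomorphism $\HH_*\to M_*$. Restriction of prime filters is a homomorphism $M_*\to\HH_*$, and the composite is the identity. Now apply (i).
\end{proof}

\paragraph{Step 3 (the dual of an ultraproduct).}
For tense algebras, one saturated ultrapower sufficed to obtain a bounded map onto the dual frame. For slanted operations that argument fails, since $o(a)$ is not an element of the algebra. We obtain the missing successors along a chain of homomorphisms instead.

\begin{definition}
A \emph{representation} of $\HH$ is a frame $N$ with an embedding $\HH\to N^+$ of first-order structures. We expand $N$ by unary predicates $a^+$ and $a^-$ for all $a\in\HH$. The representation is \emph{separating} if, for every pp-formula $\theta(y)$ of the expanded language, every $\sqsubset$ and every $a\in\HH$,
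\[
\theta(N)\cap\dR a^\eps=\varnothing\quad\text{implies}\quad
\theta(N)\subseteq b^\rho\text{ for some $b$ with }a\sqsubset b .
\]
\end{definition}

The dual frame $\HH_*$ is a separating representation of $\HH$. Indeed, $\theta(\HH_*)$ is a projection of a closed subset of a finite power of $\HH_*$. It is therefore compact, and \eqref{eq:union} applies. Moreover, being a separating representation is expressed by a recursive first-order theory of two-sorted structures $(\HH,N)$, in which the elements of $\HH$ occurring in $\theta$ are universally quantified. By \L o\'s's theorem,
\begin{equation}\label{eq:los}
\textstyle\prod_i(\HH_i)_*/\UU\ \text{ is a separating representation of }\ \prod_i\HH_i/\UU .
\end{equation}

\begin{lemma}\label{lem:chain}
If $N$ is a separating representation of $\HH$, then there are a chain of homomorphisms $N_0\to N_1\to\cdots$ between ultrapowers of $N$ and a bounded surjection from its colimit onto $\HH_*$.
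\end{lemma}
\begin{proof}
We work in the expanded language. On any ultrapower of $N$, the map $\pi(n)=\{a\mid n\in a^+\}$ is a frame homomorphism into $\HH_*$. Homomorphisms for the expanded language commute with $\pi$.

Put $N_0=N$. Given $N_k$, take a variable $y_n$ for each $n\in N_k$, and consider the following formulas:
\begin{enumerate}
\item[(a)] all atoms true in $N_k$, with $y_n$ in place of $n$;
\item[(b)] for each $\sqsubset$, each $n$ and each $z$ with $\pi(n)Rz$, the formulas $y_nRx$ and $a^\eps(x)$ for all $a$ with $z\in a^\eps$, where $x$ is a new variable depending on $(\sqsubset,n,z)$;
\item[(c)] for each $z\in\HH_*$, the formulas $a^+(x_z)$ for $a\in z$ and $a^-(x_z)$ for $a\notin z$, where $x_z$ is a new variable.
\end{enumerate}
We show that this set is finitely satisfiable in $N$. Part (c) shares no variables with the rest. It is finitely satisfiable because $a\in z$ and $b\notin z$ imply $a\not\le b$.

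For (a) and (b), fix distinct $n_1,\dots,n_m\in N_k$, with variables $\bar y=y_1,\dots,y_m$. Call a pp-formula $\theta(\bar y)$ \emph{good} if $\theta\wedge\gamma$ is satisfiable in $N$ for every conjunction $\gamma(\bar y)$ of unary predicates true of $\bar n$. Every conjunction of atoms true of $\bar n$ is good, since $N_k\equiv N$. We claim that if $\theta$ is good, $\pi(n_j)Rz$ and $z\in a^\eps$, then
\[
\theta(\bar y)\wedge\exists x\,(y_jRx\wedge a^\eps(x))
\]
is good. Suppose that $\gamma$ witnesses the contrary. The projection of $\theta\wedge\gamma$ to the variable $y_j$ is a pp-formula whose extension in $N$ is disjoint from $\dR a^\eps$. By separation, this extension lies in some $b^\rho$ with $a\sqsubset b$. From $\pi(n_j)Rz$ we get $\pi(n_j)\notin b^\rho$, so $n_j$ satisfies $b^{-\rho}$. But $\theta\wedge\gamma\wedge b^{-\rho}(y_j)$ is unsatisfiable in $N$, contradicting the goodness of $\theta$.

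Finitely many requirements $a^\eps(x)$ on one variable in (b) reduce to a single one. So repeated use of the claim gives finite satisfiability. By (M1), the whole set is satisfied in an ultrapower $N_{k+1}$ of $N$, and (a) provides a homomorphism $N_k\to N_{k+1}$.

The maps $\pi$ induce a homomorphism from the colimit to $\HH_*$. It is onto by (c). It is bounded by (b), since every point of the colimit comes from some $N_k$.
\end{proof}

\paragraph{Step 4 (elementarity).}

\begin{proposition}\label{prop:suff}
Let $\KK$ be a class of frames closed under colimits of $\omega$-chains and under images of bounded surjections. Suppose that every ultraproduct of dual frames belonging to $\KK$ is in $\KK$. Then $\{\HH\mid\HH_*\in\KK\}$ is elementary.
\end{proposition}
\begin{proof}
Let $(\HH_i)_*\in\KK$ for all $i$, and put $\HH=\prod_i\HH_i/\UU$ and $N=\prod_i(\HH_i)_*/\UU$. The ultrapowers of $N$ are ultraproducts of the $(\HH_i)_*$, so they belong to $\KK$. By \eqref{eq:los} and Lemma \ref{lem:chain}, $\HH_*\in\KK$.

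Next, let $\HH$ be any spd-algebra with $(\HH^\UU)_*\in\KK$. The map
\[
x\mapsto\bigl\{(a_i)_i/\UU\ \big|\ \{i\mid a_i\in x\}\in\UU\bigr\}
\]
is a homomorphism $\HH_*\to(\HH^\UU)_*$. Restriction along the diagonal embedding is a left inverse homomorphism. So $\HH_*$ is a retract of a member of $\KK$, and belongs to $\KK$. Now apply (M2).
\end{proof}

In particular, every geometric condition on dual frames which is preserved by bounded surjections is the dual characterization of a first-order theory of spd-algebras. Compare \cite[Proposition 7.5]{source}, which starts from the algebraic side.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:shape} gives (1)$\Rightarrow$(2). Regular sentences are preserved by products, so (2)$\Rightarrow$(3). Proposition \ref{prop:nec} gives (3)$\Rightarrow$(4).

Assume (4), so that $\Fr(L)$ is closed under retracts. By Lemma \ref{lem:retract}, $\Mod(L)=\{\HH\mid\HH_*\in\Fr(L)\}$. By the same lemma, an ultraproduct of dual frames of members of $\Mod(L)$ is a retract of a member of $\widehat{\mathcal E}$, and so belongs to $\Fr(L)$. Proposition \ref{prop:suff}, with $\KK=\Fr(L)$, yields (1). The equivalence of (4) and (5) is (M3).
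\end{proof}

\begin{corollary}
For logics $L$ given by finitely many inductive inequalities, the property that $\Mod(L)$ is elementary is recursively enumerable. When it holds, a set of regular axioms for $\Mod(L)$ can be effectively enumerated. The property is undecidable, already for Sahlqvist axioms over a Boolean base, if the spd-type is part of the input.
\end{corollary}
\begin{proof}
Compute the frame correspondent $\alpha$ of $L$, and search for a finite conjunction of geometric sentences equivalent to $\alpha$ on frames. By Theorem \ref{thm:main} and compactness, the search succeeds iff $\Mod(L)$ is elementary. In that case, Lemma \ref{lem:chain} shows that $\HH\in\Mod(L)$ iff $\HH$ has a separating representation satisfying $\alpha$. Enumerate the regular consequences of this recursive two-sorted theory.

For undecidability we reduce the problem of tiling $\mathbb N^2$ \cite{Berger}. Take Sahlqvist axioms making two relations commuting total functions. Code tile $k$ by $\Diamond_k\top$, for a further relation $R_k$, and state the tiling constraints by variable-free axioms. Add $\Diamond\top\le\Diamond\neg\Diamond\top$ for one more relation $R$. If there is no tiling, the logic has no nonempty frames, and $\Mod(L)$ is elementary. Otherwise take two copies of a tiled grid, and put $x_0Rx_0$ and $x_0Rx_1$ for the two copies $x_0,x_1$ of each point. This frame validates $L$, while its retract onto the first copy does not.
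\end{proof}

\section{Examples}\label{sec:ex}

Here the base is Boolean and there is one subordination. We write $\Box=\neg\Diamond\neg$ and $\blacklozenge=\neg\blacksquare\neg$, so that $\Diamond$ looks forwards along $R$ and $\blacklozenge$ backwards.

\begin{example}[Axioms without correspondents]
The McKinsey and Grzegorczyk axioms hold on the finite chains $(n,\le)$ and fail on their colimit $(\omega,\le)$. L\"ob's axiom holds on the chains $(n,<)$ and fails on $(\omega,<)$. The Sahlqvist axiom $\Box p\le\Diamond\Box p$ says that every point has a successor whose successors are among its own. It holds on the frame with edges $x\to y\to z$ and $x\to y'$ and with loops at $y,z,y'$. It fails on the retract obtained by sending $y'$ to $y$. By Proposition \ref{prop:nec}, none of these axioms, and none of their logics, defines an elementary class of subordination algebras.
\end{example}

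\begin{example}[A correspondent beyond the clopen-analytic ones]\label{ex:rigid}
Let $Y$ be the frame with edges
\[
0\to1\to2\to0,\qquad 0\to3,\qquad 1\to3 .
\]
Its only endomorphism is the identity: an endomorphism must rotate the cycle, and $0,1$ are the only two points of the cycle with a common successor. The points of $Y$ are defined by the formulas $\delta_3=\Box\bot$, $\delta_2=\Diamond\top\wedge\neg\Diamond\delta_3$, $\delta_1=\Diamond\delta_2$ and $\delta_0=\Diamond\delta_1$. Let $\Delta(a_0,\dots,a_3,p)$ be the finite set of inequalities stating that:
\begin{itemize}
\item the $a_s$ form a partition of $\top$;
\item $a_s\le\Diamond a_t$ and $a_t\le\blacklozenge a_s$ if $s\to t$, and $a_s\wedge\Diamond a_t\le\bot$ otherwise;
\item $a_{s_0}\wedge\Diamond^1(a_{s_1}\wedge\dots\wedge\Diamond^k(a_{s_k}\wedge p)\cdots)\le p$ for every undirected closed walk $s_0,\dots,s_k=s_0$ in $Y$ with $k\in\{2,3\}$, where $\Diamond^i$ is $\Diamond$ or $\blacklozenge$ according to the direction of the $i$th step.
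\end{itemize}
Let the $a_s$ be arbitrary subsets of $\HH_*$, and suppose that $\Delta$ holds for all clopen $p$. Clopen sets separate points, so every walk with one of the listed colour patterns returns to its start. The walks of length two make the neighbour of each colour unique, and those of length three close both triangles. Hence every connected component of $\HH_*$ is a copy of $Y$.

Conversely, suppose that all components are copies of $Y$. Then $\delta_s$ defines the set of values $h(s)$ of homomorphisms $h\colon Y\to\HH_*$. These four sets are closed and partition $\HH_*$, so they are clopen. Consequently,
\[
\HH\text{ validates }\Delta(\bar\delta,p)\iff\HH\models\exists\bar a\,\forall p\,\Delta(\bar a,p).
\]
The right-hand side is a first-order sentence. Indeed, $a\le\Diamond b$ means $\forall c\,(b\prec c\Rightarrow a\le c)$. For closed $k$, the inequality $a\wedge\Diamond k\le b$ means $\exists c\,(k\le c\ \&\ c\prec\neg a\vee b)$, and similarly for $\blacklozenge$.

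No set of clopen-analytic inequalities defines this class. If $\varphi\le\psi$ is clopen-analytic, then the negation normal form of $\varphi\wedge\neg\psi$ has no diamond in the scope of a box. Suppose it is true at the one-point reflexive frame, and give $Y$ the same constant valuation. By induction, each diamond-free subformula true at that point is true throughout $Y$, and each subformula true at that point is true on the cycle of $Y$. So every clopen-analytic inequality valid in $Y$ is valid in the reflexive point, which is not a copy of $Y$. By \cite[Theorem 6.9]{source}, no set of Kracht formulas defines the class either.
\end{example}

\begin{example}[Closure under substitution is needed]
The frames of the Sahlqvist axiom $p\le\Diamond\Box p$ are those in which $R$ is the graph of an involution. This condition is geometric, so the \emph{logic} of the axiom defines an elementary class. The axiom alone does not. By \cite[Example 2.3]{DHS}, it is valid in the algebra dual to the space $\omega\cup\{\infty\}$ in which $xRy$ iff $x=y$ or $x=\infty$. Sending every $n\ge1$ to $\infty$ is a continuous retraction onto $\{0,\infty\}$, where the axiom fails for $p=\{\infty\}$. So its validity does not pass to pure substructures, and Theorem \ref{thm:shape} applies.
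\end{example}

\begin{example}[Sets of sentences are needed]
Let $\mathcal E$ be Hughes' class of frames in which every point sees a reflexive point \cite{Hughes}, and let $L$ be its logic. The class is geometric and $\widehat{\mathcal E}=\mathcal E$. By Lemma \ref{lem:retract} and Proposition \ref{prop:suff}, $\Mod(L)=\{\HH\mid\HH_*\in\mathcal E\}$ is elementary. It contains no $K_n^+$, where $K_n$ is the irreflexive complete graph on $n\ge2$ points. However, it contains their nonprincipal ultraproducts. In such an ultraproduct, $\Diamond a=\top$ for every member $a$ of a nonprincipal ultrafilter $z$, so every point sees $z$. Hence no single sentence defines $\Mod(L)$.
\end{example}

\section{Conclusions}\label{sec:concl}

Every first-order correspondent on spd-algebras can be given the outer shape of Kracht formulas, although their finer restrictions exclude some correspondents. Over a Boolean or distributive base, whether an elementarily determined logic defines an elementary class can be read off its frames. Three questions remain open.

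\paragraph{Finite axiomatizations}
If a finitely axiomatized Sahlqvist logic has a geometric frame condition, is its class of spd-algebras always defined by one sentence? Our proof gives only a recursively enumerable set.

\paragraph{Products}
Does closure under products imply elementarity for an arbitrary set of inequalities? Lemma \ref{lem:generic} gives closure under pure substructures only up to elementary equivalence.

\paragraph{Other bases}
Theorem \ref{thm:shape} covers Heyting algebras and non-distributive lattices. We do not know the counterpart of Theorem \ref{thm:main} for these bases.

\end{document}
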